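\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\def\Proof{\noindent{\bf Proof.}\quad}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Goodness-of-fit test for dendrograms and its near-optimal sample size for sorting data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sorting experiment, examinees divide $M$ words into piles, and the averaged result is summarized by a dendrogram. We study how many examinees are needed to test whether the population mean is a dendrogram at all. The sorts are i.i.d.\ and each pile has at most $s$ words, where $2\le s\le M/2$. Nothing else is assumed about the law of a sort. Let $K=M/s$, and let the alternative be that the mean is at $\ell_1$ distance at least $\epsilon Ms$ from every dendrogram, with $\epsilon\le1/300$. We prove that order $\sqrt K/\epsilon^2$ examinees are necessary and that order $\sqrt K/\epsilon^2+\sqrt K\log^2(eK)/\epsilon$ are sufficient. This determines the minimax sample size up to an absolute constant when also $\epsilon\le1/\log^2(eK)$. The test attaining the bound is not computationally efficient. A second test runs in polynomial time and is optimal up to a factor $\log^3M$ when $\epsilon\le K^{-1/4}$.
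\end{abstract}

\section{Introductory Remarks}
A hierarchical clustering algorithm returns a dendrogram for every input, whether or not the population has a tree structure. Before a dendrogram is interpreted, one would therefore like to test that a tree is the right model. We study this problem for data of the following kind.

\begin{example}[Sorting words into piles]
\rm
Each examinee receives the same $M$ word cards and divides them into piles of related words, with at most $s$ cards in a pile. The distance between two words is the proportion of examinees who separate them.
\end{example}

Such experiments have long been used to study mental lexicons \cite{miller}. Kobayashi and Orita \cite{KO} proposed permutation tests for comparing the dendrograms of two groups of examinees. They adopted the dendrogram model as an assumption, and left the choice between this model and network models of the lexicon as a challenging problem.

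We treat that problem as a test of the hypothesis that the population distance is an ultrametric, against all distances that are far from being one. The tree is unknown and may have ties. In addition, the $M(M-1)/2$ answers contained in one sort can depend on each other in any way, so there is no likelihood for a tree. The sample size turns out to be governed by $K=M/s$, a lower bound on the number of piles. Comparing the sample distance with its nearest dendrogram gives a test with order $K/\epsilon^2$ examinees, where $\epsilon$ is the normalized $\ell_1$ separation. We show that the correct power of $K$ is $1/2$.

In section \ref{sec:model}, we formulate the problem and state the main theorem. In section \ref{sec:test}, we define a test based on a preliminary estimator.

In section \ref{sec:theory}, we construct the estimator. This is the main step. A row of a dendrogram can be recovered from the noisy rows of a few other words, and these words can be specified with $O(\sqrt K)$ bits on average. Each row can then be estimated separately, so the dependence between rows does no harm.

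In section \ref{sec:lower}, we prove a lower bound. It matches the upper bound for $\epsilon\le1/\log^2(eK)$, and is within a factor of order $\log^2(eK)$ otherwise.

In section \ref{sec:poly}, we give a polynomial-time test, which is optimal up to logarithms for $\epsilon\le K^{-1/4}$. We also show that a dendrogram which is known to exist can be estimated from order $\log^7M/\epsilon^2$ examinees. For piles of bounded size and fixed $\epsilon$, fitting the model thus takes polylogarithmically many examinees, while checking it takes at least order $\sqrt M$.

Two lines of earlier work are close to ours. First, several methods assess whether proximities are tree-like. They include descriptive diagnostics \cite{PTC}, indices for triadic judgments \cite{VAW}, query algorithms for an exactly known matrix \cite{PR,BKW}, and bounds in terms of average hyperbolicity \cite{CS,Yim}. There are also goodness-of-fit tests for block models with independent edges \cite{Lei}. We know of no earlier minimax result for testing the dendrogram model from sorts.

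Second, Acharya, Daskalakis and Kamath \cite{ADK} test properties of a discrete distribution by first learning it in $\chi^2$ distance and then testing the estimate. We follow this plan, and our lower bound embeds the construction of Paninski \cite{Pan}. Their setting has independent draws from the distribution being tested. Keeping one pair of words from each sort would restore independence, but it would leave a distribution on about $M^2$ points, for which even testing uniformity takes order $M/\epsilon^2$ draws. The new ingredient is an estimator that uses whole sorts under arbitrary dependence.

\section{Sorting data and the dendrogram model}
\label{sec:model}

Let $M$ and $s$ be integers with $2\le s\le M/2$, and set
$$K:=M/s,\qquad \Lambda:=\log(eK).$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $x\wedge y$ for the minimum and $x_+$ for the positive part.

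A sort is represented by the $M\times M$ matrix $X$ with $X_{ij}=1$ if words $i$ and $j$ are in the same pile, and $X_{ij}=0$ otherwise. Thus $X$ is symmetric, $X_{ii}=1$, and every row sum is at most $s$. The examinees give i.i.d.\ copies of $X$, whose law is otherwise arbitrary. Let $S:=\E X$, and let $D$ be the mean of the first $N$ sorts. The Hamming distance used in \cite{KO} is $1-D_{ij}$.

Let $\U$ be the set of symmetric matrices $U$ with entries in $[0,1]$ and unit diagonal such that
$$U_{ij}\ge U_{ik}\wedge U_{kj}\quad\mbox{for all }i,j,k.$$
Equivalently, $1-U_{ij}$ is the distance of a dendrogram, with edges of length zero allowed. For example, $S\in\U$ if every pile is a cluster of one fixed tree. In general, $S\in\U$ does not require any individual sort to agree with the tree. Applying the defining inequality twice gives
\begin{equation}
S\in\U,\ S_{ik}\ge\theta\quad\Longrightarrow\quad S_{kj}\wedge\theta=S_{ij}\wedge\theta\ \mbox{ for all }j.
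\label{eq:trunc}
\end{equation}

Define
$$\|A\|_1:=\frac1{Ms}\sum_{i,j}|A_{ij}|,\qquad \dist(A):=\min_{U\in\U}\|A-U\|_1 .$$
With this normalization $\|X\|_1\le1$, with equality when all piles are full. We test
$$H_0:\ S\in\U,\qquad H_1:\ \dist(S)\ge\epsilon .$$
Let $N^*(M,s,\epsilon)$ be the least number of examinees for which some test, possibly randomized, has both error probabilities at most $0.05$, uniformly over the laws of $X$.

\begin{theorem}
\label{thm:main}
Let $2\le s\le M/2$ and $0<\epsilon\le1/300$.\\
(1) $N^*(M,s,\epsilon)\le C\sqrt K\,(\epsilon^{-2}+\Lambda^2\epsilon^{-1})$.\\
(2) $N^*(M,s,\epsilon)\ge c\sqrt K\,\epsilon^{-2}$.\\
(3) There is a polynomial-time test with both errors at most $0.05$ which uses at most
$$C\,(\sqrt K\,\epsilon^{-2}+K^{2/3}\epsilon^{-4/3})\log^3M$$
examinees.
\end{theorem}

In particular, $N^*$ has exact order $\sqrt K/\epsilon^2$ if $\epsilon\le\Lambda^{-2}$, however large $M$ is. A majority vote over repetitions reduces both errors to $\alpha$ at the cost of a factor $O(\log(1/\alpha))$. The three parts are proved in sections \ref{sec:theory}, \ref{sec:lower} and \ref{sec:poly}.

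For comparison, the Cauchy--Schwarz inequality gives $\E\|D-S\|_1\le\sqrt{K/N}$. This is the source of the bound $CK/\epsilon^2$ for the test based on $\dist(D)$.

\section{Goodness-of-fit test using a weighted Frobenius norm}
\label{sec:test}

Suppose that a preliminary sample has produced $D$ and a nonnegative matrix $Q$, which estimates $S$ and need not be symmetric. Define
$$w_{ij}:=Q_{ij}+D_{ij}+\frac1K,\qquad
\langle A,B\rangle:=\frac1{Ms}\sum_{i,j}\frac{A_{ij}B_{ij}}{w_{ij}},\qquad
\chi:=\langle S-Q,S-Q\rangle .$$
For $x=\|S-Q\|_1$, the Cauchy--Schwarz inequality gives $x^2\le\chi\|w\|_1\le\chi(3+x)$. Hence
\begin{equation}
\chi\le1/4\quad\Longrightarrow\quad\|S-Q\|_1\le2\sqrt\chi .
\label{eq:l1}
\end{equation}
From $N$ further sorts $X^{(1)},\dots,X^{(N)}$, we estimate $\chi$ by the U-statistic (cf.\ \cite{CQ})
$$\hat\chi:=\frac1{N(N-1)}\sum_{n\ne n'}\langle X^{(n)}-Q,X^{(n')}-Q\rangle .$$

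\begin{lemma}
\label{lem:ustat}
Let $0<\delta\le1$ and $N\ge C\sqrt K/\delta$. For every law of $X$, conditionally on the preliminary sample, $|\hat\chi-\chi|\le(\chi+\delta)/4$ with probability at least $0.99$.
\end{lemma}
\Proof
Let $\Sigma$ be the covariance operator of $X$ for $\langle\cdot,\cdot\rangle$, and let $v:=\|\Sigma\|_{\rm HS}/N$, where HS denotes the Hilbert--Schmidt norm. The statistic is unbiased, and
$${\rm Var}\,\hat\chi=\frac4N\langle S-Q,\Sigma(S-Q)\rangle+\frac{2\|\Sigma\|_{\rm HS}^2}{N(N-1)}\le4\chi v+4v^2 .$$
Let $X'$ be an independent copy of $X$. Since $\Sigma$ is dominated by the second moment operator,
$$\|\Sigma\|_{\rm HS}^2\le\E\langle X,X'\rangle^2\le\frac1{Ms}\sum_{i,j}\frac{S_{ij}^2}{w_{ij}^2}\le2K+2K\chi .$$
The second inequality is Cauchy--Schwarz with $\sum_{i,j}X_{ij}X'_{ij}\le Ms$. The third uses $S_{ij}^2\le2Q_{ij}^2+2(S_{ij}-Q_{ij})^2$ and $w_{ij}\ge\max(Q_{ij},1/K)$. Thus $v\le(\sqrt2/C)\,\delta\sqrt{1+\chi}\le(\sqrt2/C)(\delta+\chi)$, and Chebyshev's inequality applies. \qed

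Let $Q^\circ$ be obtained from $(Q+Q^\top)/2$ by truncating the entries at $1$ and setting the diagonal to $1$. Then $\|S-Q^\circ\|_1\le\|S-Q\|_1$. Fix $\beta\ge1$, and take $\hat U\in\U$ with $\|Q^\circ-\hat U\|_1\le\beta\,\dist(Q^\circ)$. With $\delta:=(\epsilon/(6\beta))^2$, our test is:
\begin{equation}
\mbox{accept $H_0$ if and only if }\ \hat\chi\le2\delta\ \mbox{ and }\ \|Q^\circ-\hat U\|_1\le2\beta\sqrt\delta .
\label{eq:test}
\end{equation}

\begin{corollary}
\label{cor:test}
Let $N\ge C\sqrt K/\delta$. Suppose that, under $H_0$, we have $\chi\le\delta$ with probability at least $0.97$. Then both errors of the test (\ref{eq:test}) are at most $0.05$.
\end{corollary}
\Proof
Assume the event in Lemma \ref{lem:ustat}. If $S\in\U$ and $\chi\le\delta$, then $\hat\chi\le2\delta$, and $\dist(Q^\circ)\le2\sqrt\delta$ by (\ref{eq:l1}). So the test accepts. Conversely, for any $S$, acceptance implies $\chi\le3\delta$. Then $\dist(S)\le2\sqrt{3\delta}+2\beta\sqrt\delta<\epsilon$. \qed

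\section{Theoretical validity of the test}
\label{sec:theory}

It remains to find an estimator for which $\chi$ is small under $H_0$.

\begin{theorem}
\label{thm:est}
There is a randomized estimator $Q\ge0$, computed from $2N$ sorts, such that for every law of $X$ with $S\in\U$,
$$\E\chi\le C\Bigl(\frac{\sqrt K}N+\frac{K\Lambda^4}{N^2}\Bigr).$$
\end{theorem}

Theorem \ref{thm:main}(1) follows from this, Markov's inequality, and Corollary \ref{cor:test} with $\beta=1$. We prove Theorem \ref{thm:est} after three lemmas.

Each row is estimated separately. We therefore fix a word $i$ for the whole section, and abbreviate $S_{ij},D_{ij},Q_{ij},w_{ij}$ to $S_j,D_j,Q_j,w_j$. Let $\nu(A):=|A|/s$ for a set $A$ of words. The total mass of $\nu$ is $K$, and every pile has mass at most $1$. The norm of $L^2(\nu)$ is denoted by $\|\cdot\|$.

\subsection{Averaging over representatives}

For a tuple of words $T=(k_1,\dots,k_t)$, called representatives, let
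$$R_T(j):=\frac1t\sum_{u=1}^tD_{k_uj}.$$
If the representatives are close to $i$, then (\ref{eq:trunc}) says that $R_T$ estimates a truncation of row $i$. If they are drawn at random from a large set, few of them fall in any one pile. The accuracy is then that of $Nt$ independent observations.

\begin{lemma}
\label{lem:rep}
Let $S\in\U$ and $\theta\in[0,1]$, and let $A$ be a nonempty set of words with $S_k\ge\theta$ for all $k\in A$. Suppose that $t=1$ or $t\le\nu(A)$. Let $T$ be uniform on $A^t$ and independent of $D$. Then for every word $j$ and every $z>0$,
$$\Prob\Bigl(\bigl|\sqrt{R_T(j)\wedge\theta}-\sqrt{S_j\wedge\theta}\bigr|\ge\frac z{\sqrt{Nt}}\Bigr)\le44\,e^{-z/8}.$$
\end{lemma}
\Proof
Put $r:=S_j\wedge\theta$. By (\ref{eq:trunc}), $S_{kj}\ge r$ for all $k\in A$, with equality if $S_j<\theta$. If $r=0$, the deviation vanishes almost surely, so let $r>0$. For one sort define
$$\xi:=\sum_{u=1}^t\frac r{S_{k_uj}}X_{k_uj},$$
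and let $Z$ be the sum of $\xi$ over the $N$ sorts. Then $\E[\xi\mid T]=tr$ for every $T$, so $\E[Z\mid T]=\mu:=Ntr$. If $S_j<\theta$, then $Z=NtR_T(j)$. Otherwise $r=\theta$ and $Z\le NtR_T(j)$. In both cases the event in the lemma implies $|\sqrt Z-\sqrt\mu|\ge z$.

Let $\Gamma:=\E[\xi e^\xi\mid T]/(tr)\ge1$. Given $X$, the variables $X_{k_uj}$ are independent Bernoulli variables. Their parameter is at most $1/t$, because column $j$ has at most $s$ ones. Writing the factor $\xi$ as a sum over $u$ and bounding $e^\xi$ by $e\prod_{u'\ne u}\exp(X_{k_{u'}j})$, we obtain
$$\E\Gamma\le e\,\bigl(1+(e-1)/t\bigr)^{t-1}\le e^e .$$
Hence $\gamma:=1+\log\Gamma$ satisfies $\Prob(\gamma>z)\le e^{e+1-z}$.

Now fix $T$ and let $|\lambda|\le1/\gamma$. We have $e^{\lambda\xi}-1-\lambda\xi\le|\lambda|\xi(e^{|\lambda|\xi}-1)$. Jensen's inequality for the size-biased law of $\xi$ gives $\E[\xi e^{|\lambda|\xi}\mid T]\le tr\,\Gamma^{|\lambda|}$. Therefore
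$$\log\E[e^{\lambda(Z-\mu)}\mid T]\le\mu|\lambda|(\Gamma^{|\lambda|}-1)\le2\lambda^2\gamma\mu .$$
Chernoff's bound yields
$$\Prob(|Z-\mu|\ge x\mid T)\le2\exp\Bigl(-\min\Bigl\{\frac{x^2}{8\gamma\mu},\frac x{2\gamma}\Bigr\}\Bigr).$$
Since $|\sqrt Z-\sqrt\mu|\ge z$ implies $|Z-\mu|\ge z\max(\sqrt\mu,z)$, its conditional probability is at most $2e^{-z^2/(8\gamma)}$. Its unconditional probability is thus at most $2e^{-z/8}+e^{e+1-z}\le44e^{-z/8}$. \qed

The same calculation with $\xi=X_{ij}$ has $\gamma=2$. It gives
\begin{equation}
\Prob\bigl(|\sqrt{D_{ij}}-\sqrt{S_{ij}}|\ge z/\sqrt N\bigr)\le2e^{-z^2/16}.
\label{eq:binom}
\end{equation}

\subsection{Aggregation of corrections}

Good representatives are not known, so we try all of them. Each choice proposes a correction to a current estimate. The next lemma produces estimates that no correction with a short description can improve by much. It combines the fixed-point method of online learning \cite{SL} with progressive mixtures \cite{YB}.

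Consider probability densities on a finite set with respect to a positive measure $\bar\nu$. A {\it correction} is a continuous map $\varphi$ from densities to densities which takes positive densities to positive densities. If the true density is $p$, the {\it gain} of $\varphi$ at a positive density $q$ is
$$G(\varphi,q):=\int p\log\frac{\varphi(q)}q\,d\bar\nu .$$

\begin{lemma}
\label{lem:agg}
Let $\pi$ be a positive prior on a countable indexed family of corrections, one of which is constant. Let $Y_1,\dots,Y_N$ be i.i.d.\ with density $p$. There are positive densities $q_n$, determined by the family, $\pi$ and $Y_1,\dots,Y_{n-1}$, such that every finitely supported distribution $\kappa$ on the family satisfies
$$\frac1N\sum_{n=1}^N\sum_\varphi\kappa(\varphi)\,\E\,G(\varphi,q_n)\le\frac{\KL(\kappa\|\pi)}N ,$$
where $\KL$ is the Kullback--Leibler divergence.
\end{lemma}
\Proof
Set $\pi_1:=\pi$. Given $\pi_n$, Brouwer's theorem provides a density $q_n$ with $q_n=\sum_\varphi\pi_n(\varphi)\varphi(q_n)$. It is positive because the constant correction has positive weight. Define
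$$\pi_{n+1}(\varphi):=\pi_n(\varphi)\,\frac{\varphi(q_n)(Y_n)}{q_n(Y_n)} .$$
By the fixed-point equation, $\pi_{n+1}$ is again a positive probability distribution. Thus
$$\sum_\varphi\kappa(\varphi)\sum_n\log\frac{\varphi(q_n)(Y_n)}{q_n(Y_n)}=\KL(\kappa\|\pi)-\KL(\kappa\|\pi_{N+1})\le\KL(\kappa\|\pi),$$
and we take expectations. \qed

Our finite set consists of the words and an extra symbol $*$. The measure $\bar\nu$ equals $\nu/2$ on the words, and $\bar\nu(\{*\})=1$. From each of the second $N$ sorts, draw $Y=j$ with probability $X_{ij}/(2s)$, and $Y=*$ with the remaining probability. The density of $Y$ satisfies $p(j)=S_j$ and $p(*)\ge1/2$.

We use two kinds of correction. The first controls the squared Hellinger distance $\rho(p,q):=\int(\sqrt p-\sqrt q)^2d\bar\nu$. The second prevents severe underestimation, to which $\chi$ is more sensitive than $\rho$.

\begin{lemma}
\label{lem:gain}
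(1) For a density $h$, the mixing correction $\varphi(q)=(q+h)/2$ satisfies
$$G(\varphi,q)\ge\rho(p,q)/8-6\rho(p,h).$$
(2) For $a>0$ and a set $E$ of words, the raising correction $\varphi(q)\propto\max(q,\frac a4 1_E)$ satisfies
$$G(\varphi,q)\ge\frac{3a}8\,\nu\{j\in E:S_j\ge a,\ q(j)\le a/12\}-\frac a8\,\nu\{j\in E:S_j<a/4\}.$$
\end{lemma}
\Proof
We first prove (1). Let $\psi:=(h-q)/(h+q)$ and $\Delta:=\int(h-q)\psi\,d\bar\nu$. Then $|\psi|\le1$, $\int h\psi\,d\bar\nu=\Delta/2$ and $\int h\psi^2d\bar\nu\le\Delta$. Use $\log x\ge1-1/x$ and
$$|p-h|\le2\sqrt h\,|\sqrt p-\sqrt h|+(\sqrt p-\sqrt h)^2 .$$
These give
$$G(\varphi,q)\ge\int p\psi\,d\bar\nu\ge\frac\Delta2-2\sqrt{\Delta\rho(p,h)}-\rho(p,h)\ge\frac\Delta4-5\rho(p,h).$$
Finally, $\Delta\ge\rho(h,q)\ge\rho(p,q)/2-\rho(p,h)$.

For (2), apply $\log(1+x)\le x$ to the normalizing constant. This gives
$$G(\varphi,q)\ge\frac12\int_E\Bigl[S_j\Bigl(\log\frac a{4q(j)}\Bigr)_+-\Bigl(\frac a4-q(j)\Bigr)_+\Bigr]d\nu(j).$$
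The integrand is always at least $-a/4$. It is nonnegative if $S_j\ge a/4$, again by $\log x\ge1-1/x$. It is at least $3a/4$ if $S_j\ge a$ and $q(j)\le a/12$. \qed

\subsection{The estimator and its risk}

We now define the family of corrections. It depends on the first $N$ sorts through $D$, and does not depend on $S$.

{\it Mixing corrections.} Let $J\ge0$ be the largest integer with $4^J+1\le K$. An index consists of a tuple $T_\ell$ of $t_\ell:=2^\ell$ words, a word $k_\ell$ and an integer $n_\ell$, for each $\ell=0,\dots,J$. Under the prior these are independent, the words are uniform, and $n_\ell$ has probability proportional to $(1+|n_\ell|)^{-2}$. Put
$$y_\ell:=\sqrt{D_{k_\ell}}+n_\ell/\sqrt{NK}\qquad(0\le\ell\le J).$$
Set also $T_{-1}:=(i)$, $t_{-1}:=1$, $y_{-1}:=1$ and $y_{J+1}:=0$. For $-1\le\ell\le J$, let $\sigma_\ell:=(Nt_\ell)^{-1/2}$ and $\lambda_\ell:=12(J+1-\ell)\sigma_\ell$. Using soft thresholding \cite{DJ}, define
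$$f_\ell:=\bigl((\sqrt{R_{T_\ell}}\wedge y_\ell)-y_{\ell+1}-\lambda_\ell\bigr)_+,\qquad
f:=\sum_{\ell=-1}^Jf_\ell,\qquad\tilde f:=\frac f{\max(1,\|f\|)} .$$
The correction mixes with the density $h$ which equals $\tilde f^2$ on the words and $1-\|\tilde f\|^2/2$ at $*$.

{\it Raising corrections.} Let $a_*:=1600\Lambda^2/N$. A {\it level} is a number $a\in\{1,1/2,1/4,\dots\}$ with $1/K\le a\le a_*$. There are at most $2\Lambda$ levels. An index consists of a level $a$ and a tuple $T$ of $t(a):=\lceil a_*/a\rceil\le2a_*/a$ words. Under the prior, $a$ is uniform, and $T$ is uniform given $a$. The correction is that of Lemma \ref{lem:gain}(2) with $E:=\{j:R_T(j)\ge a/2\}$.

Each of the two kinds receives prior mass $1/3$, the second being omitted if there is no level. The remaining mass goes to a constant correction. Apply Lemma \ref{lem:agg} conditionally on $D$, and define
$$Q_j:=\frac1N\sum_{n=1}^Nq_n(j).$$

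\noindent{\bf Proof of Theorem \ref{thm:est}.}\quad
Since $\chi$ is the average over $i$ of $\int(S_j-Q_j)^2/w_j\,d\nu(j)$, it suffices to bound the expectation of this integral. The distributions $\kappa$ below appear only in the analysis, so they may depend on $S$ and $D$.

{\it Step 1: the Hellinger error.} We show that
\begin{equation}
\E\int(\sqrt{S_j}-\sqrt{Q_j})^2d\nu(j)\le C\sqrt K/N.
\label{eq:hell}
\end{equation}
Order the words by decreasing $S_j$. For $0\le\ell\le J$, let $A_\ell$ consist of the first $4^\ell s$ words. Under $\kappa$, the tuple $T_\ell$ is uniform on $A_\ell^{t_\ell}$ and $k_\ell$ is uniform on the $s$ words following $A_\ell$. These choices are independent of each other and of $D$. Put $\theta_\ell:=S_{k_\ell}$, and let $n_\ell$ be an integer nearest to $\sqrt{NK}(\sqrt{S_{k_\ell}}-\sqrt{D_{k_\ell}})$. With $\theta_{-1}:=1$ and $\theta_{J+1}:=0$, the sequence $\theta_\ell$ is nonincreasing. Moreover $|y_\ell-\sqrt{\theta_\ell}|\le(NK)^{-1/2}$, which is at most every $\sigma_{\ell'}$.

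By (\ref{eq:binom}), $\E|n_\ell|\le C\sqrt K$, and hence $\E\log(1+|n_\ell|)\le C\Lambda$. Since $4^J\le K\le4^{J+2}$,
\begin{equation}
\E\,\KL(\kappa\|\pi)\le\log3+\sum_{\ell=0}^J\bigl(2^\ell\log(K/4^\ell)+\log K+C\Lambda\bigr)\le C\sqrt K .
\label{eq:kl}
\end{equation}

Decompose $g(j):=\sqrt{S_j}$ into layers:
$$g=\sum_{\ell=-1}^Jg_\ell,\qquad g_\ell(j):=\bigl(\sqrt{S_j\wedge\theta_\ell}-\sqrt{\theta_{\ell+1}}\bigr)_+ .$$
The support of $g_\ell$ has $\nu$-measure at most $4^{\ell+1}+1$. For $\ell<J$ this follows from the choice of $k_{\ell+1}$, and for $\ell=J$ from the definition of $J$. Let
$$e_j:=\Bigl|\bigl((\sqrt{R_{T_\ell}(j)}\wedge y_\ell)-y_{\ell+1}\bigr)-\bigl(\sqrt{S_j\wedge\theta_\ell}-\sqrt{\theta_{\ell+1}}\bigr)\Bigr| .$$
Condition on $k_0,\dots,k_J$, and apply Lemma \ref{lem:rep} with $\theta=\theta_\ell$ and $A=A_\ell$, where $A_{-1}:=\{i\}$. It gives $\Prob(e_j\ge(z+2)\sigma_\ell)\le44e^{-z/8}$. Therefore
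$$\E(e_j+\lambda_\ell)^2\le C(J+1-\ell)^2\sigma_\ell^2,\qquad\E(e_j-\lambda_\ell)_+^2\le C\,4^{-(J+1-\ell)}\sigma_\ell^2,$$
where we used $e^{12/8}>4$. On the support of $g_\ell$ we have $|f_\ell(j)-g_\ell(j)|\le e_j+\lambda_\ell$. Off the support we have $f_\ell(j)\le(e_j-\lambda_\ell)_+$. Integrating over the two regions,
$$\E\|f_\ell-g_\ell\|^2\le C\,4^\ell(J+1-\ell)^2\sigma_\ell^2\le C\,2^\ell(J+1-\ell)^2/N .$$
By Minkowski's inequality,
$$(\E\|f-g\|^2)^{1/2}\le\frac C{\sqrt N}\sum_{\ell=-1}^J2^{\ell/2}(J+1-\ell)\le\frac{CK^{1/4}}{\sqrt N}.$$

Since $\|g\|\le1$, projection onto the unit ball gives $\|\tilde f-g\|\le\|f-g\|$. Also $p(*),h(*)\ge1/2$ and $|p(*)-h(*)|\le\|\tilde f-g\|$. Hence $\rho(p,h)\le\|f-g\|^2$. Lemma \ref{lem:agg}, Lemma \ref{lem:gain}(1) and (\ref{eq:kl}) now give
$$\frac1N\sum_n\E\rho(p,q_n)\le C\sqrt K/N .$$
The convexity of $\rho(p,\cdot)$ proves (\ref{eq:hell}).

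{\it Step 2: underestimated entries.} Call a word $j$ {\it missed} if $S_j>49w_j$. Since $w_j\ge\max(Q_j,1/K)$,
$$\frac{(S_j-Q_j)^2}{w_j}\le64(\sqrt{S_j}-\sqrt{Q_j})^2+KS_j^2\,1\{j\mbox{ is missed}\}.$$
Thus it remains to prove
\begin{equation}
\E\int_{\rm missed}S_j^2\,d\nu(j)\le C\Lambda^4/N^2 .
\label{eq:missed}
\end{equation}

First let $S_j\ge a_*$. If $j$ is missed, then $D_j<S_j/49$. By (\ref{eq:binom}), this has probability at most $2e^{-NS_j/64}$. These words contribute to (\ref{eq:missed}) at most
$$2Ke^{-Na_*/128}\sup_{x>0}x^2e^{-Nx/128}\le C/N^2 .$$

Every other missed word has $49/K<S_j<a_*$. Hence $a\le S_j<2a$ for some level $a$, and $Q_j<a/24$. Define
$$B_a:=\{j:S_j\ge a\},\qquad F_a:=\{j\in B_a:Q_j<a/24\}.$$
It suffices to bound $\sum_aa^2\,\E\nu(F_a)$. The levels with $\nu(B_a)<t(a)$ contribute at most $\sum_a2aa_*\le4a_*^2$.

Suppose that $\nu(B_a)\ge t:=t(a)$. Let $\kappa$ be uniform on the indices $(a,T)$ with $T\in B_a^t$. Then $\KL(\kappa\|\pi)\le\log(6\Lambda)+t\log K\le Ct\Lambda$. Consider the words which lie in $B_a\setminus E$, or which lie in $E$ and have $S_j<a/4$. For each of them, the deviation in Lemma \ref{lem:rep} with $\theta=a$ is at least $\sqrt a/5$. Since $Nta\ge1600\Lambda^2$, the expected measure of the set of these words is at most $44Ke^{-\Lambda}\le44$.

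If $j\in F_a$, then $q_n(j)\le a/12$ for at least half of the values of $n$. Therefore, for every $T$,
$$\nu(F_a)\le\nu(B_a\setminus E)+\frac2N\sum_n\nu\{j\in E\cap B_a:q_n(j)\le a/12\}.$$
Lemma \ref{lem:agg} and Lemma \ref{lem:gain}(2) give $\E\nu(F_a)\le C(1+t\Lambda/(Na))$. Using $at\le2a_*$ and summing over these levels, we obtain
$$\sum_aa^2\,\E\nu(F_a)\le C\sum_a\Bigl(a^2+\frac{a_*\Lambda}N\Bigr)\le C\Bigl(a_*^2+\frac{a_*\Lambda^2}N\Bigr)\le\frac{C\Lambda^4}{N^2}.$$
This proves (\ref{eq:missed}) and the theorem. \qed

Trying all small samples from an unknown cluster is an idea from approximation schemes for dense problems \cite{AKK}. Averaging similar rows is used in network estimation \cite{ZLZ}. Here a different number of representatives is used at each scale, which keeps (\ref{eq:hell}) free of logarithms.

\section{Lower bound on the number of examinees}
\label{sec:lower}

We construct sorts whose many answers all depend on a single draw from a set of about $2K$ elements.

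\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}(2).}\quad
Let $m:=\lfloor s/2\rfloor$ and $k:=2\lfloor M/(2m)\rfloor$. Then
$$m\ge s/3,\qquad k\ge\max(4,K),\qquad(k-1)m\ge M-3m\ge M/4 .$$
Form $k$ disjoint bundles of $m$ words, indexed by $\mathbb Z_k$. Each remaining word always forms its own pile. For $u\in\mathbb Z_k$, sort number $u$ joins bundles $x\ne y$ whenever $x+y=u$, and leaves the other bundles as separate piles. All piles have at most $s$ words.

If $u$ is uniform, then $S$ equals $1$ within a bundle, $1/k$ between bundles, and $0$ at the other off-diagonal entries. Thus $S\in\U$.

Let $\eta:=288\epsilon<1$. As in \cite{Pan}, take independent random signs $\zeta_u$ for $0\le u<k/2$, and put $\zeta_{u+k/2}:=-\zeta_u$. Under the law $P_\zeta$, sort $u$ has probability $(1+\eta\zeta_u)/k$. The entries of $S$ between bundles $x\ne y$ are then $(1+\eta\zeta_{x+y})/k$.

Call three distinct bundles $x,y,z$ {\it violating} if exactly one of $\zeta_{x+y},\zeta_{x+z},\zeta_{y+z}$ is negative. The three sums are distinct, so this has probability $3/8$ or $1/2$. Hence, with probability at least $1/3$, at least $1/16$ of all triples are violating.

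Take one word from each bundle of a violating triple. The smallest of their three entries of $S$ lies $2\eta/k$ below the other two. Every $U\in\U$ therefore has total error at least $2\eta/k$ on these three pairs. Each pair belongs to at most $(k-2)m$ such triples of words. So, with probability at least $1/3$,
$$\dist(S)\ge\frac2{Ms}\cdot\frac1{16}\binom k3m^3\cdot\frac{2\eta}k\cdot\frac1{(k-2)m}=\frac{(k-1)m^2\eta}{24Ms}\ge\epsilon .$$

A test with $N$ examinees and errors at most $0.05$ must then reject with probability at least $0.95/3$ under the mixture of the laws $P_\zeta^{\otimes N}$. The total variation distance between this mixture and the null is therefore at least $1/4$, and so their $\chi^2$ divergence is at least $1/4$. On the other hand, even if the labels $u$ are observed, this divergence is
$$\E\Bigl(1+\frac{2\eta^2}k\sum_{u<k/2}\zeta_u\zeta'_u\Bigr)^N-1\le\exp(N^2\eta^4/k)-1,$$
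where $\zeta'$ is an independent copy of $\zeta$. Hence $N\ge c\sqrt k/\eta^2\ge c\sqrt K/\epsilon^2$. \qed

The proof uses only one null distribution. For $\epsilon\le\Lambda^{-2}$, testing for an unknown dendrogram thus costs no more, up to a constant, than testing for this one known dendrogram.

\section{Polynomial-time test by the nearest neighbor method}
\label{sec:poly}

We replace the estimator of section \ref{sec:theory} by the nearest neighbor method (single linkage), followed by a spectral correction. Let $\|\cdot\|_\op$, $\|\cdot\|_\tr$ and $\|\cdot\|_F$ be the unnormalized operator, trace and Frobenius norms, and let $\circ$ be the entrywise product.

Following the terminology of \cite{HHH}, call a family of rectangles $I\times I'$ of pairs of words {\it blocky} if its row sets $I$ are pairwise disjoint and its column sets $I'$ are pairwise disjoint. Such a family satisfies
\begin{equation}
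\sum\sqrt{|I||I'|}\le M.
\label{eq:blocky}
\end{equation}

\begin{lemma}
\label{lem:blocky}
For $U,V\in\U$, the ordered pairs of words can be partitioned into rectangles forming at most $C\log^2M$ blocky families, so that on each rectangle, each of $U$ and $V$ depends only on the row or only on the column.
\end{lemma}
\Proof
Represent $U$ by a binary tree, so that $U_{ij}$ depends only on the last common ancestor of $i$ and $j$. Some cluster $A$ contains between one third and two thirds of the words. For $i\in A$ and $j\notin A$, the entry $U_{ij}$ depends only on $j$. Take the rectangles $A\times A^c$ and $A^c\times A$, and repeat the construction within $A$ and within $A^c$.

The recursion has depth at most $C\log M$. The rectangles at each depth form a blocky family, and so do the diagonal entries. Do the same for $V$, and intersect each family for $U$ with each family for $V$. \qed

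\noindent{\bf Proof of Theorem \ref{thm:main}(3).}\quad
We use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}: the mean of $N$ independent centered symmetric $M\times M$ matrices of norm at most $L$ has norm at least $x$ with probability at most $2M\exp(-Nx^2/(8L^2))$. Take $L=2s$ and $b:=C\sqrt{(\log M)/N}$. Together with (\ref{eq:binom}), this gives, with probability at least $0.99$,
\begin{equation}
\|D-S\|_\op\le sb,\qquad\max_{i,j}|\sqrt{D_{ij}}-\sqrt{S_{ij}}|\le b .
\label{eq:good}
\end{equation}

Let $V\in\U$ be the output of the nearest neighbor method: $V_{ij}$ is the maximum, over paths from $i$ to $j$, of the smallest entry of $D$ along the path. Let $a_r:=2^r\max(16b^2,1/K)$. Let $P_0$ be the indicator matrix of $\{V_{ij}<a_0\}$, and for $r\ge1$ let $P_r$ be that of $\{a_{r-1}\le V_{ij}<a_r\}$. Let $\hat W_r$ minimize the trace norm subject to
$$\|(D-V)\circ P_r-\hat W_r\|_\op\le2sb .$$
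It is computed by soft thresholding of singular values, as in \cite{KLT}. Our estimator $Q$ is the entrywise positive part of $V+\sum_r\hat W_r\circ P_r$.

Assume $S\in\U$ and (\ref{eq:good}). The path formula is monotone, commutes with increasing maps of the entries, and fixes $S$. Hence $|\sqrt{V_{ij}}-\sqrt{S_{ij}}|\le b$, which is the usual stability of single linkage \cite{CM}. The entries of $W_r:=(S-V)\circ P_r$ are therefore at most $3b\sqrt{a_r}$ in absolute value.

Apply Lemma \ref{lem:blocky} to $S$ and $V$. On each rectangle $I\times I'$, the mask $P_r$ selects whole rows or whole columns. So $W_r$ has rank at most $2$ there, and trace norm at most $3b\sqrt{2a_r|I||I'|}$. By (\ref{eq:blocky}),
$$\|W_r\|_\tr\le CMb\sqrt{a_r}\log^2M .$$

Each set $\{V_{ij}\ge a\}$ is empty or an equivalence relation. Restricting a matrix to diagonal blocks does not increase its operator norm, so $\|(D-S)\circ P_r\|_\op\le2sb$. Thus $W_r$ satisfies the constraint defining $\hat W_r$, and
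$$\|\hat W_r-W_r\|_F^2\le\|\hat W_r-W_r\|_\tr\|\hat W_r-W_r\|_\op\le8sb\,\|W_r\|_\tr .$$
We have $w_{ij}\ge1/K$ everywhere. On the support of $P_r$ with $r\ge1$, we also have $\sqrt{D_{ij}}\ge\sqrt{V_{ij}}-2b\ge\sqrt{V_{ij}}/2$, so $w_{ij}\ge a_r/8$. Consequently
$$\chi\le Cb^2\Bigl(K\sqrt{a_0}+\sum_{r\ge1}a_r^{-1/2}\Bigr)\log^2M\le C(\sqrt K\,b^2+Kb^3)\log^2M .$$

Cohen-Addad et al.\ \cite{CDKPT} give a polynomial-time algorithm which, for arbitrary positive distances between pairs, returns an ultrametric whose total absolute error is within an absolute constant factor $\beta$ of the minimum. Apply it to $2-Q^\circ_{ij}$ for $i\ne j$, subtract the output from $2$, truncate to $[0,1]$, and set the diagonal to $1$. This gives the matrix $\hat U$ in (\ref{eq:test}). With the stated number of examinees, the bound above gives $\chi\le\delta$, and Corollary \ref{cor:test} applies. \qed

The same decomposition shows that estimation under the model needs few examinees.

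\begin{corollary}
\label{cor:fit}
Let $\tilde U$ minimize $\|U-D\|_\op$ over $U\in\U$. If $S\in\U$ and $N\ge C\epsilon^{-2}\log^7M$, then $\|\tilde U-S\|_1\le\epsilon$ with probability at least $0.99$.
\end{corollary}
\Proof
Let $\Xi$ be the matrix of signs of $\tilde U-S$. On each rectangle of Lemma \ref{lem:blocky}, it has the form ${\rm sign}(x_i-y_j)$. Replace the numbers $x_i,y_j$ by their ranks, giving equal ranks to equal numbers. Classify the pairs with $x_i\ne y_j$ by the sign and by the first binary digit in which the ranks differ. This gives at most $C\log M$ classes, each of which is blocky, with one rectangle for each common prefix.

Thus $\Xi$ is a signed sum of at most $C\log^3M$ indicators of blocky families, and $\|\Xi\|_\tr\le CM\log^3M$ by (\ref{eq:blocky}). On the event (\ref{eq:good}),
$$\|\tilde U-S\|_1\le\frac{\|\Xi\|_\tr\,\|\tilde U-S\|_\op}{Ms}\le Cb\log^3M\le\epsilon .$$
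\qed

\section{Concluding remarks and discussions}
We constructed a goodness-of-fit test for the dendrogram model which is valid in finite samples for i.i.d.\ sorts with piles of at most $s$ words. Its sample size has the optimal order $\sqrt K/\epsilon^2$ for $\epsilon\le\min(1/300,\Lambda^{-2})$. The upper bounds use only that $X$ is a symmetric zero-one matrix with unit diagonal and row sums at most $s$. They therefore apply equally to i.i.d.\ networks of maximum degree less than $s$, with arbitrary dependence between edges.

Can an experiment which is large enough to estimate a dendrogram also confirm the model? In general it cannot. For bounded $s$, Corollary \ref{cor:fit} estimates the dendrogram from order $\log^7M/\epsilon^2$ examinees, whereas every test needs at least order $\sqrt M/\epsilon^2$.

The choice of the $\ell_1$ distance matters. Since $\E\|D-S\|_F^2\le Ms/N$, order $1/\epsilon^2$ examinees suffice for separation $\epsilon\sqrt{Ms}$ in the Frobenius norm. However, that separation ignores structure carried by many weak associations. For fixed $\epsilon$, the alternatives of section \ref{sec:lower} differ from every dendrogram by a fixed fraction of the total similarity, yet their Frobenius distance from the null is at most $\sqrt{Ms/K}$.

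Two questions remain open. For $\epsilon>\Lambda^{-2}$, our upper and lower bounds differ by a factor of order at most $\Lambda^2$. For $\epsilon>K^{-1/4}$, we do not know whether the term $K^{2/3}\epsilon^{-4/3}$ can be avoided in polynomial time. We have also not optimized the constants or applied the tests to experimental data, and use with a few dozen examinees would require sharper critical values.

\begin{thebibliography}{99}
\bibitem{ADK} J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. {\it NeurIPS}, 2015.
\bibitem{AKK} S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. {\it J. Comput. System Sci.} 58, 1999.
\bibitem{BKW} Y. Bao, S. Kannan and E. Waingarten. Nearly tight bounds on testing of metric properties. arXiv:2411.08989.
\bibitem{CM} G. Carlsson and F. M\'emoli. Characterization, stability and convergence of hierarchical clustering methods. {\it J. Mach. Learn. Res.} 11, 2010.
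\bibitem{CS} S. Chatterjee and L. Sloman. Average Gromov hyperbolicity and the Parisi ansatz. {\it Adv. Math.} 376, 2021.
\bibitem{CQ} S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. {\it Ann. Statist.} 38, 2010.
\bibitem{CDKPT} V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. {\it FOCS}, 2021.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. {\it Biometrika} 81, 1994.
\bibitem{HHH} L. Hambardzumyan, H. Hatami and P. Hatami. Dimension-free bounds and structural results in communication complexity. {\it Israel J. Math.} 253, 2023.
\bibitem{KO} K. Kobayashi and M. Orita. Permutation test for dendrograms and its application to the analysis of mental lexicons. arXiv:1403.2845.
\bibitem{KLT} V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. {\it Ann. Statist.} 39, 2011.
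\bibitem{Lei} J. Lei. A goodness-of-fit test for stochastic block models. {\it Ann. Statist.} 44, 2016.
\bibitem{miller} G. A. Miller. A psychological method to investigate verbal concepts. {\it J. Math. Psych.} 6, 1969.
\bibitem{Pan} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. {\it IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{PR} M. Parnas and D. Ron. Testing metric properties. {\it Inform. and Comput.} 187, 2003.
\bibitem{PTC} S. Pruzansky, A. Tversky and J. D. Carroll. Spatial versus tree representations of proximity data. {\it Psychometrika} 47, 1982.
\bibitem{SL} G. Stoltz and G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. {\it Games Econom. Behav.} 59, 2007.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12, 2012.
\bibitem{VAW} J. D. Victor, G. Aguilar and S. A. Waraich. Ordinal characterization of similarity judgments. arXiv:2310.07543.
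\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. {\it Ann. Statist.} 27, 1999.
\bibitem{Yim} J.-H. Yim. A square-root tree-likeness bound from average hyperbolicity. arXiv:2609.18023.
\bibitem{ZLZ} Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. {\it Biometrika} 104, 2017.
\end{thebibliography}

\end{document}
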